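\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Computational Price of Betting Against Robust Stochastic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A runtime monitor for a stochastic model can be designed as a bettor who plays against the model and raises an alarm on becoming rich. For polytopic robust models, every valid monitor is dominated by one of this kind. We determine what remains of this completeness when monitors must be efficient. For a Markov chain with exact probabilities, efficient betting is complete. For every non-degenerate chain with any amount of uncertainty, it is complete if and only if $\PSPACE\subseteq\Ppoly$, and it fails on an efficiently samplable environment if and only if one-way functions exist. In such an environment, a polynomial-time monitor detects the mismatch in asymptotically optimal time, while the wealth of every efficient bettor stays bounded forever. No other language of monitors that are valid by construction is complete, unless $\PSPACE=\Sigma_2^p$. Finally, we quantify the obstruction unconditionally. A robust model is a communication channel, and the wealth obtainable from about $K$ queries to a monitor with a small false-alarm level is bounded, on both sides, in terms of the probability of transmitting one of $K$ messages. For an interval coin of half-width $\eps$ and horizon $n$, this gives the exact exponent of the trade-off and a threshold for efficient betting at $\eps\asymp\sqrt{\log n/n}$.
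\end{abstract}

\section{Introduction}

\paragraph{Model Monitoring by Betting}
A guarantee proved about a model says little once the environment has stopped following that model. A model monitor watches a run and reports such a mismatch, with probability at most $\alpha$ of ever reporting one wrongly. Game-theoretic statistics~\cite{rgvs} offers a general recipe. Place bets that the model considers fair, reinvest the proceeds, and raise the alarm when the initial wealth has grown by the factor $1/\alpha$. Fairness can be checked one step at a time, so the bets may come from an arbitrary learning algorithm.

\paragraph{Completeness for Robust Models}
Kure\v{c}ka, Andriushchenko, \v{C}e\v{s}ka, Paoletti and Novotn\'y~\cite{source} study this recipe for robust models, which allow a polytope of successor distributions after each history. They prove that any valid monitor can be replaced by a betting monitor that is at least as fast on every trajectory. On this basis they reduce monitor design to choosing features, parametrised weights, a bet construction and a learning rule.

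\paragraph{Motivation}
The completeness theorem places no limit on computation, whereas a monitor has to keep pace with a running system. The practical question is whether good enough features and learning rules can detect everything that an efficient monitor can. For a fair coin, Yao's next-bit theorem~\cite{yao} says that every efficient test yields an efficient predictor. One might expect the same when the probability $1/2$ is widened to $[0.49,0.51]$. We show that, under standard assumptions, this is false for every non-degenerate robust Markov chain that has any uncertainty.

\subsection{Approach and Contributions}

\paragraph{Uncertainty as a Channel}
An environment can transmit information by choosing among the distributions that the model allows, and no bettor profits from this in expectation. It can therefore misbehave in a way that is hard to recognise, and afterwards transmit a proof that it did. A general monitor can read the proof and raise an alarm. A bettor can read it too, but the steps on which money could have been made are over.

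\paragraph{When Efficient Betting Is Complete}
Theorem~\ref{thm:complete} shows that efficient betting is always complete for exact chains. For uncertain chains, completeness is equivalent to $\PSPACE\subseteq\Ppoly$. Theorem~\ref{thm:language} extends the obstruction to every formalism in which validity holds by construction or comes with a short certificate.

\paragraph{Blind Spots}
If one-way functions exist, there is an efficiently samplable environment on which a polynomial-time monitor is asymptotically as fast as any valid monitor. On the same environment, efficient betting monitors have detection probability at most negligibly above $\alpha$, over the entire infinite run (Theorem~\ref{thm:blind}). The assumption is necessary (Theorem~\ref{thm:owf}).

\paragraph{The Price of Betting}
Theorem~\ref{thm:price} relates the query complexity of turning a monitor into a bettor to channel coding, for history-dependent models and without unproved assumptions. For a coin with a narrow interval, it shows that $e^k$ queries buy a log-wealth of about $(\sqrt k-\sqrt C)_+^2$, where $C$ is the total capacity of the model. A linear monitor with a single feature attains this value.

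\section{Setup and Notation}

Let $\cX$ be a finite set and $\Delta(\cX)$ the set of distributions on it. Logarithms are natural unless a base is shown, and $a_+=\max\{a,0\}$. A function is \emph{negligible} if it decays faster than every inverse polynomial. One-way functions are understood to be secure against polynomial-size circuits at all large input lengths. All proofs are in Appendix~\ref{app}.

\subsection{Robust Models}

A \emph{history} of length $|h|=t$ is a sequence $h=(x_0,\dots,x_t)$ with $x_0$ fixed. A \emph{robust model} $\delta$ gives a nonempty polytope $\delta(h)\subseteq\Delta(\cX)$ for each history. A process is \emph{consistent} if its next-state distribution after $h$ lies in $\delta(h)$. The model is \emph{simple} if all these polytopes are singletons. We consider only histories that some consistent process can produce, and only environments supported on them. Any other history refutes the model outright.

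Given a horizon $n$, let $\Omega_h$ be the set of extensions of $h$ to length $n$. For $f\colon\Omega_h\to\mathbb R$, let $V_h(f)$ be the largest expectation of $f$ over consistent continuations of $h$. Backward induction gives
\begin{equation}\label{eq:bellman}
V_h(f)=\max_{p\in\delta(h)}\sum_x p(x)V_{hx}(f).
\end{equation}
We identify sets with their indicators and omit the subscript when $h=(x_0)$.

A \emph{robust Markov chain} has $\delta(h)=\cU_{x_t}$, where each $\cU_x$ has rational vertices. Put $b(x,x')=\max_{p\in\cU_x}p(x')$. For a path $u$, let $b(u)$ be the product of $b$ over its transitions. This is the largest probability that a consistent process follows $u$ from its first state. The chain is \emph{regular} if the graph $\{b>0\}$ is strongly connected and some transition has $0<b(x,x')<1$. Without such a transition, every history can be forced and no valid monitor ever raises an alarm. The chain is fixed in Sections~\ref{sec:complete} and~\ref{sec:blind}, and constants may depend on it.

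\begin{remark}
A robust MDP is a robust Markov chain on pairs of an action and a successor. Its uncertainty sets allow every distribution over the actions, and the fair bets are unchanged. This chain is non-simple whenever the agent has a choice, even if the transition probabilities are exact.
\end{remark}

\begin{example}\label{ex:coin}
Our running example is the \emph{interval coin}, with $\cX=\{0,1\}$ and $\delta(h)=\{p:|p(1)-\frac12|\le\eps\}$. It is regular and non-simple for rational $\eps\in(0,\frac12)$. Its consistent processes are the Santha--Vazirani sources~\cite{sv}.
\end{example}

\subsection{Monitors and Bettors}

A \emph{monitor} decides after each history whether to raise an alarm. It is \emph{$\alpha$-valid} if no consistent process triggers an alarm with probability above $\alpha$. With horizon $n$, this means $V(A)\le\alpha$ for the set $A\subseteq\Omega$ of runs containing an alarm.

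A \emph{bettor} chooses after each history $h$ a bet $e(\cdot\,;h)\colon\cX\to[0,\infty)$ that is \emph{fair}, meaning $\E_p[e(\cdot\,;h)]\le1$ for all $p\in\delta(h)$. Its \emph{wealth} $W_t$ is the product of the first $t$ payoffs. The average of two wealth processes is again the wealth of a bettor. By Ville's inequality, a bettor with wealth $W(h)$ at $h$ satisfies
\begin{equation}\label{eq:ville}
V_h\bigl(W_t\ge w\text{ for some }t\ge|h|\bigr)\le W(h)/w .
\end{equation}
Hence raising the alarm at wealth $1/\alpha$ is $\alpha$-valid.

\subsection{Problem Statement}

A family of bettors indexed by $\lambda\in\mathbb N$ is \emph{efficient} if its bet at time $t$ is a rational vector computed from the history by a circuit of size $\poly(\lambda+t)$. This includes finite-precision mixture monitors as in~\cite{source}, with polynomially many particles and any polynomial-time features.

An \emph{efficient test} is a family of sets $A_\lambda\subseteq\Omega$ with polynomial horizon $n(\lambda)$, polynomial-size membership circuits, and $V(A_\lambda)\le2^{-\lambda}$. A bettor \emph{covers} a set $A$ if its wealth reaches $20$ along every $y\in A$.

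\begin{definition}
Betting is \emph{efficiently complete} for $\delta$ if, for every efficient test, some efficient bettor covers $A_\lambda$ for all large $\lambda$.
\end{definition}

The requirement is deliberately weak. The bettor may use polynomially more resources than the test, and has to match an alarm at level $2^{-\lambda}$ only by an alarm at the customary level $0.05$.

\section{Completeness of Efficient Betting}\label{sec:complete}

Given $A$, the bet $V_{hx}(A)/V_h(A)$ is fair by~\eqref{eq:bellman} and earns $1/V(A)$ on all of $A$. If a deterministic automaton recognises $A$, dynamic programming computes these bets in time polynomial in $n$ and the number of its states. For a simple model, $V_h(A)$ is a probability that can be estimated by simulation. In general it is the value of a control problem. Hardness of this value would not by itself settle our question, since a bettor who needs only wealth $20$ has many other strategies. The next theorem accounts for all of them.

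\begin{theorem}\label{thm:complete}
Let $\delta$ be a regular robust Markov chain.
\begin{enumerate}
\item If $\delta$ is simple, then betting is efficiently complete for $\delta$.
\item If $\delta$ is not simple, then betting is efficiently complete for $\delta$ if and only if $\PSPACE\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

In the hard test, the second part of the run is an interactive proof that the first part belongs to a small set. The environment can conduct this proof while obeying the model. A covering bettor must therefore win during the first part, and so must recognise the small set without help.

\subsection{Other Monitor Languages}

One could try to replace betting by another formalism that guarantees validity automatically. A \emph{monitor language} is a polynomial-time predicate $I(\pi,y)$ such that $V(\{y:I(\pi,y)\})\le1/20$ for every program $\pi$ and every horizon. It is \emph{efficiently complete} if every efficient test has programs $\pi_\lambda$ of polynomial length such that, for large $\lambda$, $I(\pi_\lambda,y)$ holds for all $y\in A_\lambda$.

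Betting circuits with a runtime fairness check form such a language, and it is complete for simple chains. Another example consists of arbitrary circuits accompanied by proofs of validity in a sound, efficiently checkable proof system.

\begin{theorem}\label{thm:language}
If some regular, non-simple robust Markov chain has an efficiently complete monitor language, then $\PSPACE=\Sigma_2^p$. In particular, the polynomial hierarchy collapses.
\end{theorem}

\section{Blind Spots of Betting Monitors}\label{sec:blind}

The runs used above may be infeasible to generate. We now require the environment to be efficient as well. A family $Q_\lambda$ of processes is \emph{samplable} if its first $t$ steps can be generated in time $\poly(\lambda+t)$, within total variation distance $2^{-\lambda-t}$.

\begin{example}
Take the coin of Example~\ref{ex:coin} with $\eps=0.1$. The environment draws a $128$-bit seed and outputs $1000$ bits of a pseudorandom generator. It then spells out the seed, using $601$ tosses with probability $0.4$ or $0.6$ for each bit. A monitor decodes the seed by majority and raises an alarm if the seed reproduces the first $1000$ outcomes. It succeeds with probability above $0.999$. Its false-alarm probability is at most $2^{128}\cdot0.6^{1000}<2^{-600}$. A bettor cannot profit from the first phase without breaking the generator, and the second phase obeys the model.
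\end{example}

Repeating this construction with growing seeds gives a separation in the regime $\alpha\downarrow0$ studied in~\cite{source}. As a benchmark, let $H_t$ be the observed history and put
\[
\tau^*_\alpha=\inf\{t:b(H_t)\le\alpha\}.
\]
No $\alpha$-valid monitor raises an alarm before $\tau^*_\alpha$ on any trajectory, because some consistent process produces a history $h$ with probability $b(h)$. This holds even for monitors with unlimited computation that know the environment.

\begin{theorem}\label{thm:blind}
Suppose that one-way functions exist, and let $\delta$ be a regular, non-simple robust Markov chain. There are samplable environments $Q_\lambda$ and, for each $\lambda$ and rational $\alpha\in(0,1)$, an $\alpha$-valid polynomial-time monitor with alarm time $\tau_\alpha$, such that the following hold under $Q_\lambda$.
\begin{enumerate}
\item At level $\alpha=2^{-\lambda}$, we have $\tau_\alpha=O(\lambda^3)$ except with negligible probability. For fixed $\lambda$, almost surely as $\alpha\downarrow0$,
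\[
\tau^*_\alpha=\Theta(\log(1/\alpha))\qquad\text{and}\qquad
\tau_\alpha\le\tau^*_\alpha+O\bigl((\tau^*_\alpha)^{3/4}\bigr).
\]
\item For every efficient bettor and fixed rational $\alpha\in(0,1)$,
\[
Q_\lambda\bigl(\exists t:W_t\ge1/\alpha\bigr)\le\alpha+\mathrm{negl}(\lambda).
\]
For fixed $\lambda$, we have $\sup_tW_t<\infty$ almost surely.
\end{enumerate}
\end{theorem}

The cryptographic assumption is needed even for a much weaker conclusion. A \emph{blind spot} consists of a samplable family $Q_\lambda$ and an efficient test with $Q_\lambda(A_\lambda)\to1$, such that every efficient bettor, for all large $\lambda$, reaches wealth $20$ within the horizon of the test with probability at most $1/2$.

\begin{theorem}\label{thm:owf}
A regular robust Markov chain has a blind spot if and only if it is not simple and one-way functions exist.
\end{theorem}

\section{The Price of Betting}\label{sec:price}

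We next ask how much wealth a given amount of computation buys. In this section, $\delta$ is an arbitrary robust model with horizon $n$.

A \emph{converter} is a randomised bettor that can query membership in an unknown set $A\subseteq\Omega$. Its bets must be fair for all answers and all values of its coins. We count the largest number of queries in a run and leave other computation free. It \emph{secures wealth $w$ at level $\alpha$} if, whenever $V(A)\le\alpha$ and $y\in A$, its wealth along $y$ reaches $w$ with probability at least $1/2$.

\subsection{Queries and Messages}

Define the \emph{signalling probability}
\[
\sigma_h(K)=\max\Bigl\{\frac1K\sum_{j=1}^KV_h(B_j):B_1,\dots,B_K\subseteq\Omega_h\text{ pairwise disjoint}\Bigr\}\ge\frac1K .
\]
This is the best probability with which an environment obeying the model from $h$ onwards can convey a uniformly random one of $K$ messages to an observer.

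\begin{theorem}\label{thm:price}
Let $K\ge2$ be an integer.
\begin{enumerate}
\item At every level $\alpha\le K^{-2}$, a converter with $O(K|\cX|n^3\log(2n|\cX|))$ queries secures wealth $1/(26\,\sigma(K))$.
\item Suppose that all probabilities admitted by $\delta$ are at most $\gamma<1$, and let $m$ satisfy $\gamma^m\le\alpha$ and $\gamma^{n-m}\le1/(4K)$. At level $\alpha$, no converter with at most $K/4$ queries secures more than $16/\min_{|h|=m}\sigma_h(K)$.
\end{enumerate}
\end{theorem}

Where both parts apply, they differ by a polynomial factor in the queries, a constant factor in the wealth, and the first $m$ steps of the model. One may take $m=\lceil\log\alpha/\log\gamma\rceil$. The last difference disappears if those steps have exact probabilities and do not affect the later uncertainty sets, since then $\sigma_h(K)=\sigma(K)$.

For the second part, we hide the alarm set among $K$ decoding regions. The bettor cannot find it in time, and all that is left to bet on is whether the transmission succeeds. The first part shows that there is essentially no other obstruction. A minimax argument supplies one distribution from which simulated runs hit every set of large upper probability. We bet against that distribution and then transform the bets into fair bets for $\delta$.

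\subsection{Interval Models}

Consider the interval coin with rational $\eps=\eps_n\le1/4$, computable in time $\poly(n)$, and put $C=2n\eps^2$. As $\eps\to0$, this is asymptotically the Shannon capacity of $n$ tosses. The \emph{rollout feature} of an outcome $x$ after $h$ is $\varphi_x=\log\hat g(hx)$, where $\hat g(hx)$ is $1/K$ plus the fraction of sampled fair-coin continuations of $hx$ that lie in $A$. We use the linear monitor of~\cite{source} with the scale construction,
\begin{equation}\label{eq:scale}
e(x;h)=\frac{\exp(\theta\varphi_x)}{\max_{p\in\delta(h)}\E_p[\exp(\theta\varphi)]}.
\end{equation}

\begin{corollary}\label{cor:exponent}
Fix $c>0$. Suppose that $\eps\to0$, $C/\log n\to\infty$ and $cC\le\log(1/\alpha)=o(n)$. The largest wealth that can be secured at level $\alpha$ with $e^{cC}$ queries is
\[
\exp\Bigl(\bigl((\sqrt c-1)_+^2+o(1)\bigr)C\Bigr).
\]
The exponent is attained by~\eqref{eq:scale} with $\theta=(1-1/\sqrt c)_+$.
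\end{corollary}

The same analysis locates the width at which efficient betting stops working.

\begin{corollary}\label{cor:threshold}
\begin{enumerate}
\item If $\eps=O(\sqrt{\log n/n})$ and $\alpha$ is negligible in $n$, then any polynomial wealth is secured, for large $n$, by a polynomial-time converter.
\item If $\eps=\omega(\sqrt{\log n/n})$, then securing wealth $20$ at level $2^{-n/10}$ takes more than $e^{C/10}$ queries for large $n$.
\item Suppose in addition to the hypothesis of part~2 that exponentially secure pseudorandom generators exist. Then a polynomial-time $2^{-n/10}$-valid monitor detects some samplable environment with probability $1-o(1)$, while every bettor of size $\poly(n)$ reaches $20$ with probability at most $1/20+o(1)$.
\end{enumerate}
\end{corollary}

Here exponential security means that, for seed length $k$ and some $a>0$, circuits of size $2^{ak}$ have distinguishing advantage at most $2^{-ak}$.

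\section{Related Work}

\paragraph{Completeness of betting.}
The completeness theorem of~\cite[Thm.~2]{source} builds on the theory of fork-convex hypotheses~\cite{fork}. De Cooman, Persiau and De Bock~\cite{cpb} prove that tests and supermartingales define the same Martin-L\"of and Schnorr randomness for computable, non-degenerate interval forecasts. These results do not bound running time. Sethi et al.~\cite{sethi} obtain optimal detection times for ergodic finite-state Markov environments, a class that excludes ours. Betting is also used to monitor verification certificates~\cite{cert}.

\paragraph{Efficient prediction and efficient tests.}
The simple case of Theorem~\ref{thm:complete} is a betting form of Yao's argument~\cite{yao}, and we include it for contrast. See~\cite{ss} for non-uniform sources and~\cite{rsc} for martingales as distinguishers. The closest work to Section~\ref{sec:blind} is that of Nandakumar, Pulari, Akhil~S and Sarma~\cite{npas}. They relate one-way functions to gaps between polynomial-time dimension and time-bounded Kolmogorov complexity. Like us, they use blocks of pseudorandom bits in one direction and universal extrapolation in the other. Their comparison is between betting rates against a fair coin and description lengths. Ours is between two kinds of efficient detector, and concerns whether detection occurs at all. The device of appending a hidden preimage to its image is familiar from next-block pseudoentropy~\cite{hrv}.

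\paragraph{Interactive proofs and channel coding.}
Fortnow and Vohra~\cite{fv} embed interactive proofs in forecast tests to make the tests hard for a forecaster to pass. We use a similar embedding to constrain the tester. Dodis et al.~\cite{dops} show that interactive proofs tolerate imperfect randomness. Lemma~\ref{lem:reference} is a form of the known tightness of the channel coding meta-converse~\cite{ppv,bf}, with a Jensen step as in~\cite{yag}. The expression in Corollary~\ref{cor:exponent} is the strong converse exponent~\cite{arimoto,dk} of a very noisy channel. What is new is the connection between these quantities and the cost of betting.

\section{Conclusion}

For robust models, guaranteeing validity by construction has a computational cost. If one-way functions exist, no choice of efficient features or learning rules lets betting monitors detect everything that other efficient monitors detect. The cost is controlled by how much information the model lets its environment transmit.

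Our hard environments are engineered, and we do not claim that they occur in ordinary benchmarks. We also leave open the exact query trade-off at moderate levels $\alpha$, where the first part of Theorem~\ref{thm:price} does not apply.

\appendix
\section{Proofs}\label{app}

\subsection{Results Used}

The \emph{advantage} of a circuit against a generator $G$ is the absolute difference between its acceptance probabilities on $G(s)$, for uniform $s$, and on a uniform string.

\begin{description}
\item[(F1)] If one-way functions exist, then for every polynomial $p$ there is a polynomial-time generator from $i$ bits to $p(i)$ bits against which polynomial-size circuits have negligible advantage~\cite{hill}.

\item[(F2)] Suppose that one-way functions do not exist. For every polynomial-time $f$ and polynomial $p$ there are polynomial-size randomised circuits $\mathrm{Inv}$ with the following property. For infinitely many $N$ and uniform $z\in\{0,1\}^N$, the pairs $(z,f(z))$ and $(\mathrm{Inv}(f(z)),f(z))$ are within total variation distance $1/p(N)$~\cite{il}.

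\item[(F3)] If $\PSPACE\not\subseteq\Ppoly$, then for every polynomial $p$ there is a polynomial-space generator from $\lambda$ bits to $p(\lambda)$ bits against which every polynomial-size circuit family has advantage at most $1/2$ for infinitely many $\lambda$. This is the generator of~\cite{bfnw} applied to a $\PSPACE$-complete function; see~\cite{abkmr}.

\item[(F4)] A quantified Boolean formula $\psi$ has the following protocol over any finite field~\cite{shamir,shen}. In each of $k$ rounds, the prover sends a univariate polynomial of degree at most $d$ and receives a field element as a challenge, where $k,d\le\poly(|\psi|)$. Acceptance is a polynomial-time predicate of the transcript. If $\psi$ is true, some prover is accepted for all challenges. If $\psi$ is false, the transcript before each challenge determines at most $d$ \emph{lucky} values, and every accepted transcript contains a lucky challenge. (These are the points where an incorrect polynomial agrees with the correct one.)

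\item[(F5)] If $\cU$ is a polytope and a distribution $q$ has the same support as $\cU$, then $q/p^*$ is a fair bet for some $p^*\in\cU$, the reverse information projection of $q$. See~\cite{lgh} and~\cite[Thm.~3]{source}.
\end{description}

\subsection{Basic Constructions}

\begin{lemma}\label{lem:rollout}
Let $R$ be a distribution with full support on $\Omega$, and suppose $R(A)\le1/K$. Let $\hat g(h)$ be $1/K$ plus the fraction of $N=\lceil27n^2K\log(4n|\cX|)\rceil$ independent samples from $R(\cdot\mid h)$ that lie in $A$. Put
\[
r(x;h)=\frac{\hat g(hx)}{\sum_{x'}R(x'\mid h)\,\hat g(hx')}.
\]
Then $r(\cdot\,;h)$ always has mean one under $R(\cdot\mid h)$. For each $y\in A$, the product of these payoffs along $y$ is at least $K/6$ with probability at least $1/2$. A run uses at most $n|\cX|N$ queries.
\end{lemma}
\begin{proof}
The function $g(h)=R(A\mid h)+1/K$ is an $R$-martingale. Let $\xi=1/(3n)$. Each sample has variance at most $g(h)$, so Bernstein's inequality gives
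\[
\Pr\bigl(|\hat g(h)-g(h)|>\xi g(h)\bigr)\le2e^{-N\xi^2g(h)/3}\le2e^{-N/(27n^2K)}\le\frac1{2n|\cX|}.
\]
With probability at least $1/2$, all estimates used along $y$ thus have relative error at most $\xi$. Then $r(x;h)\ge(1-2\xi)g(hx)/g(h)$ at each step. The product is at least $\frac13g(y)/g(x_0)\ge K/6$. \qed
\end{proof}

In the rest of this subsection, $\delta$ is a regular, non-simple robust Markov chain. Let $P_0$ be the kernel whose row $x$ is the average of the vertices of $\cU_x$. It is rational and irreducible, and its support is $\{b>0\}$.

\begin{lemma}\label{lem:segments}
There are a rational kernel $P_1$ admitted by $\delta$ and an integer $\kappa$ such that, for every $j\ge1$ and every starting state, paths $u$ of $\kappa j$ steps satisfy the following.
\begin{enumerate}
\item Under $P_0$, we have $b(u)\le2^{-j}$ with probability at least $1-2^{-j}$.
\item A polynomial-time decoder tells whether $u$ was drawn from $P_0$ or $P_1$, with error probability at most $2^{-j}$ in either case.
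\end{enumerate}
\end{lemma}
\begin{proof}
Choose $x$ with $\cU_x$ not a singleton. Obtain $P_1$ by moving row $x$ of $P_0$ halfway to a vertex. The kernels are distinct and irreducible, so some transition has different stationary frequencies under them. The decoder compares its empirical frequency with their midpoint. Also, a transition with $0<b<1$ has positive stationary frequency under $P_0$. In a finite irreducible chain, the empirical frequency of a transition deviates from its limit by a fixed amount with probability exponentially small in the path length. Both claims follow for large enough $\kappa$. \qed
\end{proof}

To \emph{send} a bit $\beta$ with reliability $j$ means to follow $P_\beta$ for $\kappa j$ steps. This is consistent with the model.

We write $\Sim_x(z)$ for the path from $x$ obtained by inverse-transform sampling of $P_0$ with the bit string $z$. If $z$ is uniform and each of $m$ steps uses $i$ bits, this path is within total variation distance $m|\cX|2^{-i}$ of a $P_0$-path. For every $z$, it uses only transitions with $b>0$.

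\begin{lemma}\label{lem:qbf}
Given a quantified Boolean formula $\psi$ and $j\ge1$, one can construct in time $\poly(|\psi|+j)$ a circuit for a set $B_\psi$ of paths of length $\poly(|\psi|+j)$ with the following property. From every starting state, $V(B_\psi)\ge1/2$ if $\psi$ is true, and $V(B_\psi)\le2^{-j}$ if $\psi$ is false.
\end{lemma}
\begin{proof}
Take $k,d$ from (F4) and put $j'=j+\lceil\log_2(4kd)\rceil$. Use an explicit field of characteristic two and size $2^{O(j')}$ into which $\cX^{\kappa j'}$ injects by binary encoding. We read a path as a transcript. Prover messages are decoded bit by bit, with a reliability that makes the total decoding error at most $1/4$. Each challenge is the encoding of a segment $u$ of $\kappa j'$ steps. The path lies in $B_\psi$ if the transcript is accepted and every challenge segment has $b(u)\le2^{-j'}$.

If $\psi$ is true, let the process send the honest prover's messages and follow $P_0$ during the challenges. It fails with probability at most $1/4+k2^{-j'}\le1/2$.

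If $\psi$ is false, fix any consistent process. Given the past, a lucky value corresponds to at most one segment. That segment either excludes the path from $B_\psi$ or has conditional probability at most $2^{-j'}$. Thus $B_\psi$ has probability at most $kd2^{-j'}\le2^{-j}$. \qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:complete}}

\begin{proof}[of Theorem~\ref{thm:complete}]
\emph{Simple chains.} Apply Lemma~\ref{lem:rollout} with $R$ the law of the chain and $K=120$. The bets $r$ are fair. A rollout is a polynomial-time function of the history and of $n$ uniform digits modulo a common denominator of the kernel. Use the same $\lceil27n^2K\log(4|\cX|^{n+1})\rceil$ digit strings at every history. By the tail bound in that lemma and a union bound, some choice of strings makes the estimates accurate at all histories. Hardwiring it gives an efficient bettor that covers $A_\lambda$ once $2^{-\lambda}\le1/120$.

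\emph{Sufficiency of $\PSPACE\subseteq\Ppoly$.} The maximum in~\eqref{eq:bellman} is attained at a vertex. Hence $V_h(A)$ is a multiple of $D^{-n}$, where $D$ is a common denominator of the vertices. Depth-first recursion computes it in polynomial space from $h$ and a circuit for $A$. Its bits therefore have polynomial-size circuits. Bet $V_{hx}(A)/V_h(A)$, or $1$ if $V_h(A)=0$. This earns $1/V(A)\ge2^\lambda$ on $A=A_\lambda$.

\emph{Necessity.} Suppose that $\delta$ is not simple, betting is efficiently complete, and $\PSPACE\not\subseteq\Ppoly$. Take $G$ from (F3) with output length $\kappa\lambda^3$. Let $\Sim=\Sim_{x_0}$ produce $m=\kappa\lambda^2$ steps with $\lambda$ bits each. Call a history $u$ of length $m$ \emph{light} if $b(u)\le2^{-\lambda^2}$. Let $L$ be the set of light histories of the form $\Sim(G(s))$ with $s\in\{0,1\}^\lambda$.

Membership in $L$ is decidable in polynomial space. So there is a polynomial-time map $u\mapsto\psi_u$ such that $\psi_u$ is true exactly when $u\in L$. Let $A_\lambda$ consist of all histories $u$ of length $m$ followed by a path in $B_{\psi_u}$, with $j=2\lambda$ and padding to a common length. For $\lambda\ge3$,
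\[
V(A_\lambda)\le2^\lambda2^{-\lambda^2}+2^{-2\lambda}\le2^{-\lambda}.
\]
Thus $A_\lambda$ is an efficient test, and some efficient bettor covers it for large $\lambda$.

Let $u\in L$, so that $V_u(A_\lambda)\ge1/2$. If the wealth has not reached $20$ along $u$, it must do so later on every extension in $A_\lambda$, and~\eqref{eq:ville} gives $W(u)\ge10$. In either case it reaches $10$ along $u$.

Consider the polynomial-size circuit that accepts $z$ if $\Sim(z)$ is not light or the wealth reaches $10$ along $\Sim(z)$. It accepts every output of $G$. By Lemma~\ref{lem:segments} and~\eqref{eq:ville}, it accepts a uniform string with probability at most $2^{-\lambda^2}+1/10+m|\cX|2^{-\lambda}$. Its advantage exceeds $1/2$ for all large $\lambda$, contradicting (F3). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:language}]
For $\psi$ of size $\lambda$, take $B_\psi$ from Lemma~\ref{lem:qbf} with $j=\lambda$ and starting state $x_0$. Say that $\pi$ covers $\psi$ if $I(\pi,y)$ holds for all $y\in B_\psi$. No program covers a true formula, because $1/2>1/20$.

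For each $\lambda$, choose a false formula of size $\lambda$ whose shortest covering program is longest, counting the absence of a program as infinite length. The sets of these formulas form an efficient test. By completeness, there is a polynomial $p$ such that every large false formula is covered by a program of length at most $p(|\psi|)$. So, with finitely many exceptions,
\[
\psi\text{ is false}\iff\exists\pi\in\{0,1\}^{\le p(|\psi|)}\ \forall y\ \bigl(y\in B_\psi\Rightarrow I(\pi,y)\bigr).
\]
This places a $\PSPACE$-complete problem in $\Sigma_2^p$. \qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:blind}}

\begin{proof}[of Theorem~\ref{thm:blind}]
\emph{The environment.} Take $G$ from (F1), stretching $i$ bits to $\kappa i^4$ bits. The process $Q_\lambda$ runs in blocks $i=\lambda,\lambda+1,\dots$. In block $i$, starting at a state $x$, it draws a fresh seed $s\in\{0,1\}^i$. It first follows $\Sim_x(G(s))$ for $\kappa i^3$ steps, using $i$ bits per step. It then sends $s$ with reliability $i$, which takes $\kappa i^2$ steps. This family is samplable. Let $t_i$ be the time at which block $i$ ends.

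\emph{The monitor.} Let $u_i$ be the first phase of block $i$ and $\hat s$ the seed decoded from its second phase. Put
\[
F_i=\begin{cases}2^{-i}/b(u_i)&\text{if }u_i=\Sim_x(G(\hat s)),\\0&\text{otherwise,}\end{cases}
\qquad M_I=\prod_{i=\lambda}^I\frac{1+F_i}2 .
\]
The monitor raises an alarm at time $t_I$ if $M_I\ge1/\alpha$. Under any consistent process $P$, conditionally on the history before block $i$,
\[
\E_P[F_i]\le\sum_{s\in\{0,1\}^i}2^{-i}\,\frac{P\bigl(u_i=\Sim_x(G(s))\bigr)}{b\bigl(\Sim_x(G(s))\bigr)}\le1 .
\]
So $M$ is a supermartingale along the block boundaries, and Ville's inequality gives $\alpha$-validity. The computation at time $t$ is polynomial in $\lambda+t$ and the bit length of $\alpha$.

\emph{Detection time.} Call block $i$ \emph{good} if $\hat s=s$ and $b(u_i)\le2^{-i^3}$. The second condition is an efficient predicate of $G(s)$. By Lemma~\ref{lem:segments} and (F1), a block is bad with probability negligible in $i$. A good block increases $\log_2M$ by at least
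\[
\log_2(1/b(u_i))-i-1\ge i^3-i-1 .
\]
For $\lambda\ge2$, a good first block thus triggers the alarm at level $2^{-\lambda}$.

Now fix $\lambda$. By the Borel--Cantelli lemma, almost surely only finitely many blocks are bad. Fix such a trajectory, on which the constants below may depend. The process $S_t=\log_2(1/b(H_t))$ has bounded nonnegative increments and gains at least $i^3$ in a good block $i$. Hence $S_t=\Theta(t)$ and $\tau_\alpha^*=\Theta(\log(1/\alpha))$. The second phases up to block $I$ have total length $O(I^3)$, so
\[
\log_2M_I\ge S_{t_I}-O(I^3).
\]
Suppose that $\tau^*_\alpha$ lies in block $I$, so that $\tau^*_\alpha=\Theta(I^4)$ and $S_{t_I}\ge\log_2(1/\alpha)$. For small $\alpha$, every later block is good and adds at least $I^3/2$ to $\log_2M$. A bounded number of further blocks therefore triggers the alarm. They take $O(I^3)$ steps, which proves part~1.

\emph{Bettors.} Fix an efficient bettor, a rational $w>1$ and $I\ge\lambda$. Let $Z_t$ be the product of the payoffs since the start of block $I$, set permanently to $w$ once it reaches $w$. Then $Z$ is a supermartingale during any phase that obeys the model.

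Condition on the history $h$ before a block $i\ge I$. With $h$ hardwired, the value of $Z/w\in[0,1]$ after the first phase is computed from $G(s)$ by a circuit of size $\poly(i)$. The polynomial does not depend on $\lambda$, $I$ or $h$. The expectation of this value is an average of acceptance probabilities of threshold tests. Only thresholds among its possible values matter, so these tests also have size $\poly(i)$.

By (F1), replacing $G(s)$ with a uniform string changes the expectation negligibly. So does replacing the simulated path with a $P_0$-path, under which $Z$ is a supermartingale. The second phase obeys the model for every value of the seed. Therefore
\[
\E[Z_{t_i}\mid h]\le Z(h)+w\zeta(i),
\]
where $\zeta$ is negligible and independent of $\lambda$, $I$ and $h$. Summing over the blocks and applying Markov's inequality gives
\[
Q_\lambda(\exists t:Z_t=w)\le\frac1w+\sum_{i\ge I}\zeta(i).
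\]
Taking $I=\lambda$ and $w=1/\alpha$ proves the first claim of part~2. If $W$ is unbounded, then $Z$ reaches $w$ for all $I$ and $w$. Letting $I\to\infty$ and then $w\to\infty$ shows that this has probability zero. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:owf}]
If the chain is not simple and one-way functions exist, the first block of the preceding construction, at level $2^{-\lambda}$, is a blind spot. A simple chain has none, by Theorem~\ref{thm:complete}. It remains to exclude a blind spot $(Q_\lambda,A_\lambda)$ when one-way functions do not exist. Write $n=n(\lambda)$.

\emph{Predicting the environment.} Let $n'$ be the least power of two that is at least $n$. Apply (F2) to the function that maps a time $t<n'$ and the coins of the sampler to $(1^\lambda,t,H_t)$. For each input length we use the largest $\lambda$ whose inputs fit, ignoring unused bits. Given $H_t$, invert this function and run the sampler one step further. For infinitely many $\lambda$, this samples the next state with any prescribed inverse-polynomial error in total variation, on average over $t$ and $H_t$.

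Take the empirical distribution of polynomially many such samples, and fix all coins by averaging. Reassign any mass outside the support of $\delta(h)$, and mix in a small multiple of the uniform distribution on that support. We obtain polynomial-size circuits for a kernel $\hat Q(\cdot\mid h)$ with the same support as $\delta(h)$. The distance between two path laws is at most the sum of their expected one-step distances. Hence the errors can be chosen so that $\hat Q$ and $Q_\lambda$ are within $1/10$ on $\Omega$, for infinitely many $\lambda$.

\emph{Making the bets fair.} Let $p^*=\sum_va_vv$ be given by (F5) for $\hat Q(\cdot\mid h)$, where $v$ ranges over the $J$ vertices of $\delta(h)$. Round each $nJa_v$ up, and increase the resulting integers until they sum to $(n+1)J$. Normalising gives $\hat p\in\delta(h)$ with $(1+1/n)\hat p\ge p^*$. For this $\hat p$, the bet
\[
e(x;h)=\frac{\hat Q(x\mid h)}{(1+1/n)\,\hat p(x)}
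\]
is fair. Since $J$ is constant, a grid point $\hat p$ giving a fair bet can be found in polynomial time by exhaustive search.

The chosen points define a consistent process $\hat P$, and $W_n(y)\ge\hat Q(y)/(3\hat P(y))$. Consequently
\[
Q_\lambda(A_\lambda\cap\{W_n<20\})\le\tfrac1{10}+60\hat P(A_\lambda)\le\tfrac1{10}+60\cdot2^{-\lambda}.
\]
Along infinitely many $\lambda$, the bettor reaches $20$ with probability at least $9/10-o(1)$. So the pair is not a blind spot. \qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:price}}

\begin{lemma}\label{lem:reference}
\begin{enumerate}
\item If a random set $B\subseteq\Omega_h$ contains each point with probability at most $\beta$, then $\sigma_h(K)\ge\E[V_h(B)]/(1+K\beta)$.
\item There is a distribution $R$ with full support on $\Omega$ such that, for every $f\colon\Omega\to[0,1]$,
\[
V(f)\le\sigma(K)\bigl(1+2K\,\E_R[f]\bigr).
\]
\end{enumerate}
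\end{lemma}
\begin{proof}
Draw independent copies $B_1,\dots,B_K$ of $B$, and let $P_j$, depending only on $B_j$, attain $V_h(B_j)$. Assign each point of their union to a uniformly random one of the sets containing it. This gives disjoint sets $D_j$. Given $B_j$, a point of $B_j$ lies in at most $K\beta$ other sets on average. By Jensen's inequality, it is assigned to $D_j$ with probability at least $1/(1+K\beta)$. Thus $\E[P_j(D_j)]\ge\E[V_h(B)]/(1+K\beta)$, which proves part~1.

Write $\sigma=\sigma(K)$. Consider the finite zero-sum game in which the maximiser picks $B\subseteq\Omega$, the minimiser picks $y\in\Omega$, and the payoff is $V(B)-\sigma K\,\mathbf 1[y\in B]$. By part~1, a most frequently covered point holds any mixed strategy of the maximiser to at most $\sigma$. The minimax theorem gives $R_0$ with $V(B)\le\sigma(1+KR_0(B))$ for all $B$. Hence
\[
V(f)\le\int_0^1V(\{f>a\})\,da\le\sigma\bigl(1+K\,\E_{R_0}[f]\bigr).
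\]
Let $R$ be the average of $R_0$ and the uniform distribution on $\Omega$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:price}, part~1]
Take $R$ from Lemma~\ref{lem:reference} and write $\sigma=\sigma(K)$. The process $R$ need not be consistent, so $R(A)$ need not be small. We combine two bettors.

The first makes no queries. It uses the bets of (F5) for the distributions $R(\cdot\mid h)$, and ends with wealth $R(y)/P^*(y)$ for a consistent process $P^*$. Put
\[
A'=\{y\in A:R(y)<KP^*(y)\}.
\]
On $A\setminus A'$ it earns at least $K\ge1/\sigma$. Moreover $R(A')\le KP^*(A)\le K\alpha\le1/K$.

The second bettor computes the payoffs $r$ of Lemma~\ref{lem:rollout} for $A'$. Each query to $A'$ costs one query to $A$. It keeps the auxiliary quantity $Z_0=6/K$, $Z_{t+1}=Z_t\,r(X_{t+1};H_t)$, where $X_{t+1}$ is the next state. For $z>0$ define
\[
\Phi(h,z)=\max\bigl\{V_h(f):f\colon\Omega_h\to[0,1],\ \E_R[f\mid h]\le z\bigr\}>0 .
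\]
After a history $h$ with $Z_t=z$, it bets
\[
e(x;h)=\frac{\Phi(hx,\,z\,r(x;h))}{\Phi(h,z)}.
\]
To check fairness, let $f_x$ attain the numerator for each $x$, and let $f$ agree with $f_x$ on $\Omega_{hx}$. Then $\E_R[f\mid h]\le z\sum_xR(x\mid h)r(x;h)=z$. By~\eqref{eq:bellman}, every $p\in\delta(h)$ satisfies
\[
\sum_xp(x)\Phi(hx,z\,r(x;h))\le V_h(f)\le\Phi(h,z).
\]

The wealth telescopes to $\Phi(y,Z_n)/\Phi(x_0,6/K)$. The denominator is at most $13\sigma$ by Lemma~\ref{lem:reference}. For $y\in A'$, we have $Z_n\ge1$ with probability at least $1/2$, and then the numerator is $1$. The average of the two bettors therefore secures $1/(26\sigma)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:price}, part~2]
Put $s=\min_{|h|=m}\sigma_h(K)\ge1/K$.

\emph{Equalising the messages.} Fix $h$ of length $m$. Take disjoint $B_1,\dots,B_K\subseteq\Omega_h$ and consistent continuations $P_j$ with $\sum_jP_j(B_j)\ge Ks$. Every point has $P_j$-mass at most $\gamma^{n-m}\le s/4$. Greedily remove from $B_j$ pieces of $P_j$-mass in $[s/4,s/2)$, until less than $s/4$ remains. This yields at least $2P_j(B_j)/s-1$ pieces, and so at least $K$ pieces in total. We obtain disjoint sets $B_{h,1},\dots,B_{h,K}$ and consistent continuations with $P_{h,j}(B_{h,j})\ge s/4$.

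\emph{A random instance.} Draw a history $U$ of length $m$ from a fixed consistent process, and independently a uniform $J\in\{1,\dots,K\}$. Let $A=B_{U,J}$, and draw $Y$ from $P_{U,J}$ conditioned on $A$. Then $V(A)\le\gamma^m\le\alpha$ and $Y\in A$. A converter that secures $w$ thus reaches $w$ in this experiment with probability at least $1/2$.

Define a hybrid run with the same coins. Its first $m$ bets are those the converter makes when all queries are answered negatively. Its later bets are those of the real run. The queries behind the first $m$ hybrid bets depend only on $U$ and the coins, and each lies in at most one $B_{U,j}$. The hybrid and real runs therefore differ with probability at most $(K/4)/K=1/4$.

Now drop the conditioning on $A$. For fixed coins and fixed $J$, the path follows a consistent process. The hybrid is then an ordinary bettor, because from time $m$ onwards the history determines $A$. So it reaches $w$ with probability at most $1/w$. Restoring the conditioning multiplies probabilities by at most $4/s$. Hence $1/2\le1/4+4/(sw)$, that is, $w\le16/s$. \qed
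\end{proof}

\begin{proof}[of Corollary~\ref{cor:exponent}]
\emph{Achievability.} For $c\le1$, the constant bet suffices. Otherwise let $R$ be the fair coin, which is consistent. Take $K=e^{(c-o(1))C}\le e^{cC}$ so that Lemma~\ref{lem:rollout} respects the query budget. Then $R(A)\le\alpha\le1/K$.

For $\rho>1$ and $\theta=1-1/\rho$, H\"older's inequality gives, for all $p\in\delta(h)$,
\[
\E_p[r^\theta]\le\Lambda^{1/\rho}(\E_R[r])^\theta=\Lambda^{1/\rho},
\qquad
\Lambda=\tfrac12(1+2\eps)^\rho+\tfrac12(1-2\eps)^\rho .
\]
The weights in~\eqref{eq:scale} are proportional to $r^\theta$, so that bet is at least $r^\theta\Lambda^{-1/\rho}$. With probability at least $1/2$, each $y\in A$ thus has
\begin{equation}\label{eq:holder}
\log W_n\ge\theta\log(K/6)-\frac n\rho\log\Lambda .
\end{equation}
Since $\log\Lambda=2\rho(\rho-1)\eps^2+O(\eps^4)$, the choice $\rho=\sqrt c$ makes the right-hand side $((\sqrt c-1)^2-o(1))C$.

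\emph{Converse.} Apply Theorem~\ref{thm:price} with $\gamma=3/4$, $K=\lceil4e^{cC}\rceil$ and $m=\lceil\log\alpha/\log\gamma\rceil$. Its hypotheses hold for large $n$, because $m$ and $\log K$ are $o(n)$. Put $\ell=n-m$. For uniform $z\in\{0,1\}^\ell$, let $B_z$ consist of the continuations that agree with $z$ in at least $\ell/2+a$ places. By Hoeffding's inequality, each continuation lies in $B_z$ with probability at most $e^{-2a^2/\ell}$. A consistent process can match each bit of $z$ with probability $\frac12+\eps$. Lemma~\ref{lem:reference} gives
\begin{equation}\label{eq:code}
\sigma_h(K)\ge\frac{\Pr\bigl(\mathrm{Bin}(\ell,\frac12+\eps)\ge\ell/2+a\bigr)}{1+Ke^{-2a^2/\ell}} .
\end{equation}
Take $a=\sqrt{(\ell/2)\log K}=(\sqrt c+o(1))\eps\ell$, so that the denominator is $2$. Bound the numerator by its term $j=\lceil\ell/2+\max\{a,\eps\ell\}\rceil$. By the standard binomial estimate, this term is at least
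\[
\frac{\exp\bigl(-\ell\,\mathrm{KL}(j/\ell\,\Vert\,\frac12+\eps)\bigr)}{\ell+1}
=\exp\Bigl(-\bigl((\sqrt c-1)_+^2+o(1)\bigr)C\Bigr).
\]
Here we used $\log n=o(C)$ and the expansion $\mathrm{KL}(p\Vert p')=(2+o(1))(p-p')^2$ of the binary relative entropy as $p,p'\to\frac12$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:threshold}]
For part~1, take $\rho=2$ in~\eqref{eq:holder}. Then $\Lambda=1+4\eps^2$ and $W_n\ge e^{-C}\sqrt{K/6}$. Rounding the weights to relative error $1/(4n)$ before scaling preserves fairness and costs a constant factor. Wealth $w$ therefore requires only $K=O(w^2e^{2C})$, which is polynomial, and a negligible $\alpha$ is eventually below $1/K$.

For part~2, take $m=\lceil n/2\rceil$ and $K=\lceil4e^{C/10}\rceil$. Since $C\le n/8$, the hypotheses of Theorem~\ref{thm:price} hold with $\gamma=3/4$ for large $n$. Put $a=\eps\ell/2$ in~\eqref{eq:code}, so that $2a^2/\ell=(1/8+o(1))C$. By Hoeffding's inequality the numerator tends to one, and so does the denominator. The wealth secured is at most $16+o(1)$.

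For part~3, take seeds of $k=\lfloor c'C\rfloor$ bits, for a small constant $c'\le1/2$. Iterate the generator to obtain $\lceil n/2\rceil$ bits. As $k=\omega(\log n)$, the usual hybrid argument shows that circuits of size $\poly(n)$ have negligible advantage. The environment outputs these bits. It then encodes the seed by a constant-rate code that efficiently corrects a constant fraction of errors~\cite{spielman}, and sends each code bit by $O(\eps^{-2})$ biased tosses. For small $c'$, the $O(k/\eps^2)$ tosses fit in the remaining steps, and any further steps are fair. Majority votes followed by decoding recover the seed with probability $1-e^{-\Omega(k)}$.

The monitor checks that the decoded seed generates the first half. Its level is at most $2^k(3/4)^{n/2}\le2^{-n/10}$. The bound on bettors is the one-block case of the last argument in the proof of Theorem~\ref{thm:blind}. \qed
\end{proof}

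\end{document}
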